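\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{The Price of Reusable Data Exhaust:\\ Description Length, Memory, and One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contextual bandit learner is often expected to leave a log on which richer policies, proposed later, can be compared. Rucker, Zhu and Mineiro conjectured a Pareto frontier between this offline utility and online regret. We determine the frontier for offline model selection and show that it depends on the learner's computational resources. With horizon $T$, smoothness $\tau$, regret budget $R$, and candidates describable in $k\gtrsim\log T$ bits, the best log is worth $\min\{T,\max\{R,R^2/(\tau k)\}\}$ uniformly explored rounds, up to universal constants. Hence $\sqrt T$ regret is compatible with offline error $T^{-1/2}$. A learner with at most $k/5$ bits of memory can guarantee only $R$ rounds, which means error $T^{-1/4}$. Polynomial-time learners face this slower rate if and only if (infinitely-often) one-way functions exist.
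\end{abstract}

\section{Introduction}

Questions have a way of arriving after the experiment is over. A deployed contextual bandit optimizes over one model class, and months later somebody wants to know, from the log alone, whether a larger model would have done better. A learner with low regret seldom plays actions that its own model dislikes, and those may be exactly the actions that the larger model prefers.

\citet{rucker} made the log, or \emph{data exhaust}, a design objective for infinite action spaces. Their algorithm \textsf{CappedIGW} has near-optimal smoothed regret and supplies importance weights, which they use to train a more complex model offline. They close by conjecturing that regret and offline utility conflict along a Pareto frontier that is yet to be found.

Related results suggest an answer. A regret budget $R$ buys about $R$ observations of bad actions, so offline error should scale as $R^{-1/2}$. This is correct for estimating the value of a bad action \citep{simchiwang,ma}. It is also correct for policy selection when the online learner is forbidden to use the context \citep{xu}. We show that for an unrestricted learner it is wrong. Selection needs data only on candidates that might win, and a learner can collect such data for exponentially many potential candidates at once. What stands in the way is memory and running time.

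\paragraph{Contributions.}
Say that a log is \emph{worth $m$ rounds} if it permits selection among $N$ smooth policies with error of order $\sqrt{\tau\log N/m}$, as $m$ uniformly explored rounds would. Define
\begin{equation}\label{eq:mstar}
m^\star(k):=\min\Big\{T,\ \max\Big\{R,\ \frac{R^2}{\tau k}\Big\}\Big\}.
\end{equation}
\begin{enumerate}
\item In Sections~\ref{sec:new} and~\ref{sec:opt}, we find the statistical frontier. One learner leaves a log worth $m^\star(k)$ rounds for candidates of description length $k$, for all $k$ simultaneously. For $k\gtrsim\log T$ we prove a lower bound that matches in $T,R,\tau,k$ and $N$, with no logarithmic gap.
\item In Section~\ref{sec:eff}, we prove unconditionally that a learner whose memory is a constant factor smaller than the candidates' descriptions can guarantee only $R$ rounds.
\item In the same section, we prove a dichotomy for polynomial-time learners. If one-way functions exist, they can guarantee only $R$ rounds, so the trade-off achieved by \textsf{CappedIGW} is optimal. Otherwise they attain $m^\star$ on every efficiently generated family of problems, up to an arbitrarily small power of $T$.
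\end{enumerate}

\section{Problem Setting}

There are two parties, an online \emph{logger} and an offline \emph{analyst}. We define their objectives and then the logger's resources.

\paragraph{Notation.}
We write $\log$ for the binary logarithm and $(y)_+=\max(y,0)$. Constants $c,C$ and those in $O(\cdot)$ are universal unless stated otherwise. Throughout, $T$ is even, $N\ge2$, $\tau\ge2$ and $9\sqrt{\tau T}\le R\le T$. Put
\[
\cE(m):=\min\big\{1,\sqrt{\tau\log N/m}\big\}.
\]

\subsection{Contextual Bandits and Smoothed Regret}

An environment draws i.i.d.\ pairs $(x_t,\ell_t)$ with $\ell_t:\cA\to[0,1]$. The logger sees $x_t$, plays $a_t$, and sees $\ell_t(a_t)$. Let $f^\star(x,a)=\E[\ell_t(a)\mid x_t=x]$. A policy $\pi$ maps contexts to distributions on $\cA$, and $L(\pi)$ is its expected loss. It is \emph{$\tau$-smooth} if it has a density $\pi(a\mid x)\le\tau$ with respect to a fixed probability measure $\mu$. The smoothed regret of \citet{zhu} is
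\[
\E\sum_{t=1}^T\Big(f^\star(x_t,a_t)-\inf_{Q:\,dQ/d\mu\le\tau}\E_{a\sim Q}f^\star(x_t,a)\Big).
\]
Given an online model class $\cF$, a logger has \emph{budget $R$} if this is at most $R$ whenever $f^\star\in\cF$.

\begin{assumption}[Base learner]\label{as:base}
We have a learner whose smoothed regret over $T/2$ rounds is at most $R/4$ whenever $f^\star\in\cF$.
\end{assumption}

By Theorem~1 of \citet{rucker}, \textsf{CappedIGW} qualifies once $R\ge C\sqrt{\tau T\,\mathrm{Reg}_{\rm Sq}}$. Here $\mathrm{Reg}_{\rm Sq}\ge1$ is the regret of an online square-loss regression oracle for $\cF$.

\subsection{Offline Utility}

After round $T$, the analyst receives the log, the logging policies, and a set $\Pi$ of at most $N$ candidate $\tau$-smooth policies. The set $\Pi$ is fixed beforehand but hidden from the logger. The analyst outputs a policy $\wh\pi$, with error
\[
\Err:=\E L(\wh\pi)-\min_{\pi\in\Pi}L(\pi).
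\]
The reason to try a new model is that $\cF$ may be wrong, so we measure $\Err$ in \emph{every} environment. Our analysts either return a candidate or keep the average logging policy. Our lower bounds allow any output and any amount of offline computation.

The logger knows only a countable \emph{library} $\cU$ of $\tau$-smooth policies, with description lengths $k(\pi)\ge1$ satisfying $\sum_{\pi\in\cU}2^{-k(\pi)}\le1$. The library might contain every finite-precision neural policy of every architecture. For $\pi\notin\cU$ we set $k(\pi)=\infty$.

\subsection{Computational Models}\label{sec:models}

\paragraph{Memory.}
A logger has \emph{memory $S$} if it carries at most $S$ bits between rounds. It knows the round number, has free randomness, and may compute arbitrarily within a round. It writes the log but cannot read it.

\paragraph{Time.}
Let $n$ be a size parameter. Let $\tau,N,R$ and $T\ge n$ be polynomially bounded integers computable in time $\mathrm{poly}(n)$. Actions are $n$-bit strings, $\mu$ is uniform, and losses are binary. An \emph{efficient family} consists of three polynomial-time algorithms that take a key $\theta\in\{0,1\}^n$. The first samples a context. The second computes a dyadic mean loss $f_\theta(x,a)\in[0,1]$ on any input $(x,a)$. The third outputs circuits for the densities of the candidates $\Pi_\theta$.

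The logger is a uniform randomized polynomial-time algorithm. It may depend on the family but does not see $\theta$. In this model $\Err$ is averaged over a uniform $\theta$, while the budget remains a worst-case requirement over $\cF$.

\emph{One-way} always means infinitely-often one-way. That is, the function is computable in polynomial time, and for every randomized polynomial-time inverter and every polynomial $q$, the inversion probability is below $1/q$ at infinitely many input lengths.

\section{Algorithms}

\subsection{Background: Exploring Everything}\label{sec:back}

Our loggers share a first half. They run the base learner for $T/2$ rounds and keep the policy $\pi_0$ that it used in a uniformly random round. We call $\pi_0$ the \emph{incumbent}. If $f^\star\in\cF$, following it for $T/2$ further rounds adds at most $R/4$ to the smoothed regret. So a logger has budget $R$ provided that
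\begin{equation}\label{eq:safe}
\E\sum_{t>T/2}\big(\ell_t(a_t)-L(\pi_0)\big)\le R/2 .
\end{equation}
We will ensure \eqref{eq:safe} in every environment.

Our analyst bets on each candidate beating the logger and selects the wealthiest. Scores of this kind are due to \citet{karampatziakis} and \citet{sakhi}. Given $m$ rounds played by policies $p_t$, each determined by the past, let $\bar p$ be their average and put
\begin{equation}\label{eq:wealth}
Y_t(\pi)=\Big(\frac{\pi(a_t\mid x_t)}{p_t(a_t\mid x_t)}-1\Big)\big(1-\ell_t(a_t)\big),
\qquad W(\pi)=\sum_t\ln\big(1+\lambda Y_t(\pi)\big).
\end{equation}
The analyst assigns score $0$ to the extra option $\bar p$ and returns the option with the highest score. Write $V(\pi,p)=\E_x\E_{a\sim p(\cdot\mid x)}[(\pi(a\mid x)/p(a\mid x))^2]$.

\begin{lemma}\label{lem:analyst}
Suppose the $p_t$ have positive densities. Let $\pi^\star\in\Pi$ and $V\ge1$, and suppose that
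\begin{equation}\label{eq:either}
\E L(\bar p)\le L(\pi^\star)\qquad\text{or}\qquad\frac1m\sum_t\E V(\pi^\star,p_t)\le V.
\end{equation}
With $\lambda=\min\{1/2,\sqrt{\ln(N+1)/(mV)}\}$, the output satisfies $\E L(\wh\pi)-L(\pi^\star)\le2\sqrt{V\ln(N+1)/m}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Sampling from $\mu$ for $\lfloor R/2\rfloor$ rounds and otherwise following $\pi_0$ satisfies \eqref{eq:safe}. Lemma~\ref{lem:analyst} with $V=\tau$ then gives error $O(\cE(R))$. \textsf{CappedIGW} with exploration parameter $\gamma\asymp\tau T/R$ achieves the same trade-off. Its regret is $O(\tau T/\gamma+\gamma\,\mathrm{Reg}_{\rm Sq})$, and its density is at least $\tau/(\tau+\gamma)$, so the lemma applies with $m=T$ and $V=\tau+\gamma$.

\paragraph{The problem.}
When $R\asymp\sqrt T$, these guarantees value a log of $T$ rounds at only $\sqrt T$ rounds. They pay to cover every action, although \eqref{eq:either} asks only that each policy be either beaten or covered.

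\subsection{New Approach: Beat It or Cover It}\label{sec:new}

We enforce \eqref{eq:either} for the whole library using the variance bonus of \textsf{EXP4.P} \citep{beygelzimer}. That bonus is normally spent on a deviation bound. Here it is kept, and it certifies coverage.

The incumbent need not be smooth. We therefore add an action $\bot$, meaning ``follow $\pi_0$'', and use the reference measure $\mu'=(\mu+\delta_\bot)/2$. The incumbent becomes the policy that always plays $\bot$. It and all $\tau$-smooth policies have $\mu'$-density at most $\tau':=2\tau$. Densities in the next algorithm are with respect to $\mu'$.

\begin{algo}[\textsf{LibraryEXP4}]\label{alg:lib}
Obtain $\pi_0$ from the first $T/2$ rounds. Set $\eta=R/(24\tau T)$. Give each $\pi\in\cU$ weight $w(\pi)=2^{-k(\pi)-1}$, and give $\pi_0$ the remaining probability. In each round $t>T/2$:
\begin{enumerate}
\item Play $a_t\sim p_t(\cdot\mid x_t)$, where $p_t=(1-\eta\tau')\sum_\pi w(\pi)\pi+\eta\tau'$.
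\item For every $\pi$, compute
\[
\wh\ell_t(\pi)=\frac{\pi(a_t\mid x_t)}{p_t(a_t\mid x_t)}\ell_t(a_t),\qquad V_t(\pi)=\int\frac{\pi(a\mid x_t)^2}{p_t(a\mid x_t)}\,d\mu'(a).
\]
\item Multiply $w(\pi)$ by $\exp(-\eta\wh\ell_t(\pi)+\eta^2V_t(\pi))$ and renormalize.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:base}, Algorithm~\ref{alg:lib} has budget $R$. For every $k\in[1,\infty]$ there is an analyst with
\[
\Err\le C\,\cE(m^\star(k))
\]
in every environment and for every $\Pi$ whose best member has description length at most $k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The logger depends on neither $k$ nor $N$. With regret of order $\sqrt T$, it gives error $O(T^{-1/2})$ for every fixed finite set of library policies. More precisely, if $R\asymp\sqrt{\tau T\,\mathrm{Reg}_{\rm Sq}}$ and $\mathrm{Reg}_{\rm Sq}\le k\le R/\tau$, the log is worth $T\,\mathrm{Reg}_{\rm Sq}/k$ rounds. Its useful fraction is the ratio of online to offline model complexity.

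\subsection{Optimality}\label{sec:opt}

\begin{theorem}\label{thm:lower}
Let $k\ge C\log T$ and $N\le2^k$. There are a class $\cF$ containing one function and a library of at most $2^k$ policies, on $\cA=[0,1]$ with Lebesgue measure, with the following property. For every logger with budget $R$ and every analyst, some environment and some $\Pi\subseteq\cU$ give
\[
\Err\ge c\,\cE(m^\star(k)).
\]
Moreover, $\Pi$ contains a policy that is optimal among all policies.
\end{theorem}
\begin{proof}See Appendices~\ref{app:mask} and~\ref{app:info}.\end{proof}

Thus the minimax error, capped at $1$, has order
\[
\sqrt{\frac{\tau\log N}{T}}+\min\Big\{\sqrt{\frac{\tau\log N}{R}},\ \frac{\tau\sqrt{k\log N}}{R}\Big\}.
\]
For $\tau k\le T$ there are three regimes. The error falls as $R^{-1/2}$ until $R=\tau k$, then as $R^{-1}$ until $R=\sqrt{\tau kT}$, and then stops falling. The middle regime involves the geometric mean of the logger's uncertainty $k$ and the analyst's uncertainty $\log N$.

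\subsection{Efficient Implementation}\label{sec:eff}

Algorithm~\ref{alg:lib} stores a weight for every library policy. A logger with little memory loses the entire improvement.

\begin{theorem}\label{thm:memory}
For loggers with memory $S\le k/5$, Theorem~\ref{thm:lower} holds with the stronger conclusion $\Err\ge c\,\cE(R)$. The contexts can be taken to have $O(\log(kT))$ bits.
\end{theorem}
\begin{proof}See Appendix~\ref{app:info}.\end{proof}

This covers the common arrangement in which a small streaming model runs online and a much larger one is tried offline. For running time, the answer depends on cryptography.

\begin{theorem}\label{thm:time}
In the polynomial-time model of Section~\ref{sec:models}:
\begin{enumerate}
\item[(a)] Suppose one-way functions exist. There are an efficient family and a class $\cF$ containing one function such that every logger with budget $R$ and every analyst have $\Err\ge c\,\cE(R)$ for infinitely many $n$.
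\item[(b)] Suppose they do not exist. Take any efficient family, any $\cF$ for which Assumption~\ref{as:base} holds with a polynomial-time base learner, and any $\zeta>0$. Some logger with budget $R$ and some polynomial-time analyst have $\Err\le T^{\zeta}\,\cE(m^\star(n))$ for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:time}.\end{proof}

Part (a) is tight by Section~\ref{sec:back}. Part (b) is tight up to $T^\zeta$, because the instances of Theorem~\ref{thm:lower} can be taken to form an efficient family (Appendix~\ref{app:info}). The dichotomy appears with just two candidates.

\begin{corollary}
Fix a rational $\alpha\in[1/2,1)$ and an integer $r>1/(1-\alpha)$. Let $\tau=N=2$, $T=2n^r$ and $R=\lceil13T^\alpha\rceil$. The following are equivalent.
\begin{enumerate}
\item[(i)] One-way functions exist.
\item[(ii)] For some efficient family and some $\cF$ with a polynomial-time base learner, no polynomial-time logger with budget $R$ permits $\Err\le o(T^{-\alpha/2})$.
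\end{enumerate}
If they fail, error $O(T^{-1/2+1/(2r)+\zeta})$ is attainable for every such family and class, and every $\zeta>0$.
\end{corollary}
\begin{proof}
Part (a) gives (i)$\Rightarrow$(ii); its class has a trivial base learner with zero regret. If (i) fails, part (b) and $m^\star(n)\ge T/n$ give the stated error. For small $\zeta$ this contradicts (ii), since $1-1/r>\alpha$.
\end{proof}

\section{Additional Related Work}

\paragraph{Regret against later use of the data.}
\citet{simchiwang} and \citet{ma} determine trade-offs between regret and inference about fixed functionals. \citet{krishnamurthy} trade cumulative regret against instance-dependent simple regret for a known policy class. Closest to our question, \citet{xu} prove error $\Omega(R^{-1/2})$ when the policy class grows after logging. They require the logger to play context-independent policies, and they leave the dependence on problem size open. Theorem~\ref{thm:upper} shows that some restriction is necessary for such a bound. Theorems~\ref{thm:lower}--\ref{thm:time} identify when the rate holds for loggers free to play any action, with the sharp factor $\sqrt{\tau\log N}$.

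\paragraph{Online model selection.}
\citet{marinov} study the frontier between regrets to nested policy classes. Online-to-batch conversion of their upper bound, for $\tau$ arms, gives error roughly $\tau k/R$ in our middle regime. The offline optimum is smaller by a factor $\sqrt{k/\log N}$. We borrow their layout of one safe option and risky options that look like fair coins. Their sharp i.i.d.\ lower bound is for learners that choose a policy before seeing the context, whereas ours allows any logger. The principle of covering each policy in proportion to its quality appears in \citet{agarwal14}.

\paragraph{Learning and pseudorandomness.}
Using extractors against bounded memory goes back to \citet{nisan}. Links between one-way functions and average-case learning were developed by \citet{impagliazzo}, \citet{blum} and \citet{hirahara}. Hardness of learning does not directly give Theorem~\ref{thm:time}(a), because our analyst is unbounded and receives the pseudorandom key. We must show that a computational limit on the logger removes \emph{statistical} information from the log. Part (b) combines inversion with the epoch-based inverse gap weighting of \citet{simchixu}.

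\section{Discussion}

For model selection, the conflict conjectured by \citet{rucker} is statistically mild: for candidates of fixed description length it costs nothing in the exponent of $T$. It becomes severe when the logger has bounded memory or, given one-way functions, bounded time. Under that assumption, an efficient logger can improve on the trade-off of \textsf{CappedIGW} only by exploiting further structure in the candidates or the environment.

Our results concern expected error in i.i.d.\ environments. Theorem~\ref{thm:time}(b) is an average-case statement, and the degree of its running time grows as $\zeta$ shrinks. We do not know whether the factor $T^\zeta$ can be removed, or how the frontier moves as memory grows beyond $k$.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first analyze the analyst and then verify \eqref{eq:either} for the logger.

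\subsection{Proof of Lemma~\ref{lem:analyst}}

If $\ln(N+1)/(mV)>1/4$, the claimed bound exceeds $V\ge1$ and is trivial. Assume otherwise.

Let $A(\pi)=L(\bar p)-L(\pi)$. We have $Y_t(\pi)\ge-1$. Given the past, $Y_t(\pi)$ has mean $L(p_t)-L(\pi)$ and second moment at most $V(\pi,p_t)$. Applying $1+y\le e^y$ to the conditional means gives
\[
\E\exp\big(W(\pi)-\lambda mA(\pi)\big)\le1.
\]
This also holds for the extra option, for which $W=A=0$. By Jensen's inequality, the maximum of $W-\lambda mA$ over all options has expectation at most $\ln(N+1)$. Therefore
\[
\lambda m\,\E A(\wh\pi)\ge\E W(\wh\pi)-\ln(N+1)\ge\max\{0,\E W(\pi^\star)\}-\ln(N+1).
\]
Put $a=\E A(\pi^\star)$ and $\bar V=m^{-1}\sum_t\E V(\pi^\star,p_t)$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, we have $\E W(\pi^\star)\ge\lambda ma-\lambda^2m\bar V$. Hence
\[
\E L(\wh\pi)-L(\pi^\star)=a-\E A(\wh\pi)\le\min\{a,\lambda\bar V\}+\frac{\ln(N+1)}{\lambda m}.
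\]
By \eqref{eq:either}, the minimum is at most $\lambda V$. Substituting $\lambda$ finishes the proof. \qed

\subsection{Finishing the proof}

Sums run over $t>T/2$. Let $w_t$ be the weights used in round $t$, let $w_{\rm in}$ be the initial weights, and put $z_t=\wh\ell_t-\eta V_t$. Note that $\eta\le\eta\tau'\le1/2$. The bounds $p_t\ge\eta\tau'$ and $p_t\ge\frac12\sum_\pi w_t(\pi)\pi$ give, respectively,
\[
V_t(\pi)\le1/\eta,\qquad\langle w_t,V_t\rangle\le2\tau'.
\]
The first of these holds for every $\tau$-smooth policy, inside the library or not.

In particular $z_t\ge-1$. Apply $e^{-y}\le1-y+y^2$, valid for $y\ge-1$, and telescope the logarithm of the total unnormalized weight. For every $\pi\in\cU\cup\{\pi_0\}$,
\[
\sum_t\big(\langle w_t,z_t\rangle-z_t(\pi)\big)\le\frac{\ln(1/w_{\rm in}(\pi))}{\eta}+\eta\sum_t\langle w_t,z_t^2\rangle .
\]
Given the past and $x_t$, the estimate $\wh\ell_t(\pi)$ is unbiased and has second moment at most $V_t(\pi)$. Also $z_t^2\le\wh\ell_t^{\,2}+\eta V_t$. So the last term contributes at most $3\eta\tau'$ per round in expectation. The bonus in $\langle w_t,z_t\rangle$ contributes at most $2\eta\tau'$, and mixing with $\mu'$ costs at most $\eta\tau'$. Over $T/2$ rounds these total $6\eta\tau T=R/4$, so
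\begin{equation}\label{eq:key}
\sum_t\E\big[L(p_t)-L(\pi)+\eta V(\pi,p_t)\big]\le\frac{\ln(1/w_{\rm in}(\pi))}{\eta}+\frac R4 .
\end{equation}
For $\pi=\pi_0$, the right side is at most $24\tau T\ln2/R+R/4\le R/2$, because $R^2\ge81\tau T$. This proves \eqref{eq:safe}.

Let $\pi^\star$ be the best candidate and let $\bar V$ be the average of $\E V(\pi^\star,p_t)$. We always have $\bar V\le1/\eta=24\tau T/R$. If $k<\infty$ and $\E L(\bar p)>L(\pi^\star)$, then \eqref{eq:key} also gives $\bar V\le2(k+1)/(\eta^2T)+12\tau$. Thus \eqref{eq:either} holds with
\[
V=12\tau+2304\,\tau\min\Big\{\frac TR,\frac{\tau kT}{R^2}\Big\}=O\Big(\frac{\tau T}{m^\star(k)}\Big).
\]
Apply Lemma~\ref{lem:analyst} with $m=T/2$, and use $\Err\le1$. \qed

\section{A Common Reduction for the Lower Bounds}\label{app:mask}

We hide the good actions behind a mask that the candidates reveal. The analyst's information is then the expectation of one bounded statistic of the run. Each lower bound follows by comparing that expectation with its value under a truly random mask.

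\paragraph{Parameters.}
Let $K$ be the power of two with $\tau/4<K\le\tau/2$. Split $\cA$ into a \emph{safe} half and $K$ \emph{risky} blocks, each of measure $1/(2K)$. The uniform distribution on any one of these sets is $\tau$-smooth. Let $d\ge1$ and $\Delta\le1/8$ be powers of two with $2^d\le N$. Set $m=\min\{T,R/\Delta\}$, and let $\eps$ be the largest power of two with
\[
\eps\le\min\big\{\Delta,\ \tfrac1{16}\sqrt{Kd/m}\big\}.
\]

\paragraph{Environments.}
A context is a uniform pair $(j,u)$, where $j\in[d]$ and $u$ is a bit string of fixed length. Losses are Bernoulli. In the \emph{null} environment, safe actions have mean $1/2-\Delta$ and risky actions have mean $1/2$. The class $\cF$ contains only this mean function. Each risky play adds $\Delta$ to the smoothed regret, so a logger with budget $R$ makes at most $m$ risky plays in expectation under the null.

A \emph{mask} assigns to each key $s\in\{0,1\}^b$ a map $h_s(u)=(i,\sigma)\in[K]\times\{\pm1\}$. We append a uniform sign to $u$ and multiply $\sigma$ by it, so that $\sigma$ is exactly balanced for each $s$. For $v\in\{\pm1\}^d$, environment $(s,v)$ agrees with the null except that, in context $(j,u)$, block $i$ has mean
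\[
\tfrac12+\sigma(\Delta+\eps v_j)\in[\tfrac14,\tfrac34].
\]
Let $\pi_{s,v}$ be uniform on block $i$ when $\sigma=-1$ and $v_j=+1$, and uniform on the safe half otherwise. It is optimal among all policies in environment $(s,v)$. The library consists of all $\pi_{s,v}$ and has at most $2^{b+d}$ members. The analyst receives $\Pi_s=\{\pi_{s,v'}:v'\in\{\pm1\}^d\}$, and may also be given $s$ and the logger's coins.

\paragraph{Real and ideal runs.}
Draw $s$, $v$ and a coordinate $j\in[d]$ independently and uniformly. Write $(j_t,u_t)$ for the context in round $t$. The \emph{real} run generates losses using $(i_t,\sigma_t)=h_s(u_t)$. The \emph{ideal} run instead uses a fresh uniform pair $(i_t,\sigma_t)$, hidden from the logger. In either run, call round $t$ a \emph{hit} if $a_t$ lies in block $i_t$, and define
\[
\xi_t=\sigma_t(2\ell_t(a_t)-1)\mathbf 1\{\text{hit}\},\qquad
\phi=\Big(1-\prod_{t:\,j_t=j}\frac{1+2(\Delta-\eps v_j)\xi_t}{1+2(\Delta+\eps v_j)\xi_t}\Big)_+\in[0,1].
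\]

\begin{lemma}\label{lem:mask}
If a logger has budget $R$ and $\E_{\rm real}\phi\le\E_{\rm ideal}\phi+1/2$, then every analyst has $\Err\ge\eps/16$ on average over $(s,v)$.
\end{lemma}

\begin{proof}
Let $v^j$ be $v$ with coordinate $j$ flipped, and let $P_{s,v}$ be the law of the real transcript. On a hit, the observed loss has probability $\frac12(1+2(\Delta+\eps v_{j_t})\xi_t)$. The product in $\phi$ is therefore $dP_{s,v^j}/dP_{s,v}$, and
\begin{equation}\label{eq:tv}
\E_{\rm real}\phi=\E_{s,v,j}\TV(P_{s,v},P_{s,v^j}).
\end{equation}
The same identity holds for ideal transcripts that include the pairs $(i_t,\sigma_t)$.

In the ideal run, the hidden sign makes every risky loss a fair coin given the logger's view. That view thus has its null distribution, and the expected number of hits is at most $m/K$. Flipping $v_j$ affects only hits with $j_t=j$. Each contributes at most $(2\eps)^2/(3/16)\le22\eps^2$ to the KL divergence. The chain rule, Pinsker's inequality and Jensen's inequality give
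\[
\E_{\rm ideal}\phi\le\sqrt{11\eps^2m/(Kd)}\le1/4.
\]
Hence $\E_{\rm real}\phi\le3/4$.

We finish with Assouad's argument. Let $\alpha_j$ be the probability that $\wh\pi$ plays block $i$, conditional on a fresh context having coordinate $j$ and $\sigma=-1$. It is a function of $\wh\pi$ and $s$. In such contexts, missing block $i$ costs at least $\eps$ if $v_j=+1$, and playing it costs $\eps$ if $v_j=-1$. Since $\pi_{s,v}$ is optimal in every context,
\[
L(\wh\pi)-L(\pi_{s,v})\ge\frac{\eps}{2d}\sum_{j=1}^d\big((1-\alpha_j)\mathbf 1\{v_j=+1\}+\alpha_j\mathbf 1\{v_j=-1\}\big).
\]
Averaged over the pair $v,v^j$, the $j$th summand has expectation at least $\frac12(1-\TV(P_{s,v},P_{s,v^j}))$. By \eqref{eq:tv}, the average error is at least $\frac\eps4(1-\E_{\rm real}\phi)\ge\eps/16$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:memory}}\label{app:info}

Take $b=\lfloor k/2\rfloor$, and let $d$ be the largest power of two not exceeding $\min\{\log N,k/2\}$. Then $b+d\le k$ and $d\ge\frac14\log N$. The mask is a strong extractor.

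\begin{fact}[{\citealp[Chapter~6]{vadhan}}]\label{fact:ext}
Let $\omega\in(0,1)$ and $\chi=\log(2K)+2\log(1/\omega)+C\le b$. There is a map $h_s(u)$ into a set of size $2K$, with $u$ of length $O(\log(b/\omega))$, with the following property. If $s$ has all point probabilities at most $2^{-\chi}$ and $u$ is independent and uniform, then $(u,h_s(u))$ is within total variation $\omega$ of uniform. If $u$ may have $O(b)$ bits, pairwise independent hashing gives such a map in polynomial time.
\end{fact}

Appending the balancing sign preserves this property. We use $\omega=1/(8T)$, so $2^\chi=O(T^3)$. Contexts then have $O(\log(kT))$ bits. With the hashing version and $k=n$, the instances instead form an efficient family whose key contains $(s,v)$.

\subsection{Comparing the two runs}

\begin{lemma}\label{lem:hybrid}
Let $Z_t$ take finitely many values, with $Z_0$ fixed. Suppose $Z_t$ is drawn from a kernel given $(Z_{t-1},u_t,i_t,\sigma_t)$, using the same kernels in both runs. Allow an absorbing state $\dagger$. If
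\[
\sum_{z\ne\dagger}\max_s\P_{\rm real}(s,Z_t=z)\le\Gamma\quad\text{for all }t<T,
\]
then the real and ideal laws of $Z_T$ are within total variation $T(\omega+2^\chi\Gamma)$.
\end{lemma}

\begin{proof}
Call $z\ne\dagger$ \emph{bad} at time $t-1$ if some key has probability above $2^{-\chi}$ given $Z_{t-1}=z$ in the real run. A bad state satisfies $\P_{\rm real}(Z_{t-1}=z)<2^\chi\max_s\P_{\rm real}(s,Z_{t-1}=z)$. So bad states have total probability at most $2^\chi\Gamma$.

Given any other state $z\ne\dagger$, Fact~\ref{fact:ext} shows that $(u_t,i_t,\sigma_t)$ is within $\omega$ of uniform. At $\dagger$ these inputs are irrelevant. Thus the real law of $Z_t$ is within $\omega+2^\chi\Gamma$ of the result of applying one ideal step to the real law of $Z_{t-1}$. An ideal step cannot increase total variation, so the claim follows by induction.
\end{proof}

In both applications $\Gamma=2^{-b/2}(T+1)^6$. For $k\ge C\log T$, the resulting distance is at most
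\begin{equation}\label{eq:quarter}
1/8+O(T^{10})\,2^{-b/2}\le1/4.
\end{equation}
We apply the lemma with $v$, $j$ and all the logger's coins fixed, and then average over them.

The state will include six counters. Sort rounds into three types: $j_t=j$; $j_t\ne j$ with $v_{j_t}=+1$; and $j_t\ne j$ with $v_{j_t}=-1$. For each type, count the rounds with $\xi_t=+1$ and those with $\xi_t=-1$. The counters take at most $(T+1)^6$ values, and their final values determine $\phi$. They are used only in the analysis.

\subsection{Bounded memory}

Take $\Delta=1/8$, so $m\le8R$ and $\eps\ge c\,\cE(R)$. Let $Z_t$ consist of the logger's memory and the counters. Each pair $(s,z)$ has probability at most $2^{-b}$, and $S\le k/5\le b/2$. So Lemma~\ref{lem:hybrid} applies with the stated $\Gamma$. By \eqref{eq:quarter}, $\E_{\rm real}\phi\le\E_{\rm ideal}\phi+1/4$. Lemma~\ref{lem:mask} proves Theorem~\ref{thm:memory}. \qed

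\subsection{Unbounded memory}

Write $m^\star=m^\star(k)$ and $c_0=2^{-15}$. Let $\Delta$ be the largest power of two not exceeding $c_0\min\{1,\sqrt{\tau k/m^\star}\}$. We claim that $m\le2m^\star/c_0$. This is immediate if $m^\star=T$. Otherwise $m^\star=\max\{R,R^2/(\tau k)\}$, and
\[
\frac R\Delta\le\frac2{c_0}\max\Big\{R,\sqrt{\frac{R^2}{\tau k}\,m^\star}\Big\}\le\frac{2m^\star}{c_0}.
\]
Using $k\ge\log N$, $\tau<4K$ and $k\le3b$, we obtain
\begin{equation}\label{eq:params}
\eps\ge c\,\cE(m^\star),\qquad\Delta^2m\le2c_0\tau k\le Kb/1024.
\end{equation}

Define
\[
\Lambda_t=\prod_{t'\le t}\big(1+2(\Delta+\eps v_{j_{t'}})\xi_{t'}\big),
\]
which is a function of the counters. Let $H_t$ be the history of contexts and observed losses. Let $Z_t$ consist of $H_t$ and the counters, except that it moves permanently to $\dagger$ as soon as $\Lambda_t>2^{b/2}$.

In the real run, $\Lambda_t$ is the likelihood ratio of $H_t$ under $(s,v)$ against the null. So for any state $z\ne\dagger$ with history $H$,
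\[
\P_{\rm real}(s,Z_t=z)\le2^{-b}\,2^{b/2}\,\P_{\rm null}(H_t=H).
\]
Summing over histories and counters verifies the hypothesis of Lemma~\ref{lem:hybrid}. Apply \eqref{eq:quarter} to the function of $Z_T$ that equals $1$ at $\dagger$ and $\phi$ elsewhere. This gives
\[
\E_{\rm real}\phi\le\E_{\rm ideal}\phi+\P_{\rm ideal}(Z_T=\dagger)+1/4.
\]

It remains to bound the middle term by $1/4$. In the ideal run a risky play is a hit with probability $1/K$. On a hit, $\xi_t$ has mean $2(\Delta+\eps v_{j_t})\in[0,4\Delta]$. So a risky play multiplies $\Lambda$ by at most $1+16\Delta^2/K$ in conditional expectation.

Let $\nu_t$ count the risky plays up to round $t$. Then $\Lambda_t\exp(-16\Delta^2\nu_t/K)$ is a nonnegative supermartingale. By Ville's inequality it stays below $8$ with probability at least $7/8$. By Markov's inequality, $\nu_T\le8m$ with probability at least $7/8$. On both events, \eqref{eq:params} and $b\ge12$ give
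\[
\max_t\Lambda_t\le8\exp(128\Delta^2m/K)\le8e^{b/8}\le2^{b/2}.
\]
Thus $\P_{\rm ideal}(Z_T=\dagger)\le1/4$, and Lemma~\ref{lem:mask} proves Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

We use two standard results in their infinitely-often form. They hold in this form because each reduction turns an attack that succeeds at all large lengths into another such attack.

\begin{fact}[\citealp{hill,ggm}]\label{fact:prf}
If one-way functions exist, there is a polynomial-time family $h_s:\{0,1\}^b\to\{0,1\}^b$, $s\in\{0,1\}^b$, with the following property. Every randomized polynomial-time oracle algorithm distinguishes $h_s$, for uniform $s$, from a random function with advantage at most $1/8$ for infinitely many $b$.
\end{fact}

\begin{fact}[\citealp{yao}]\label{fact:invert}
Suppose one-way functions do not exist. For every polynomial-time $g$ and every polynomial $q$, some randomized polynomial-time algorithm, given $1^{|y|}$ and $g(y)$ for uniform $y$, finds a preimage of length $|y|$ with probability at least $1-1/q(|y|)$, at all large lengths.
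\end{fact}

Real arithmetic and sampling from explicit finite distributions are carried out to precision $2^{-n}$. This changes the probabilities and errors below by at most $\mathrm{poly}(n)2^{-n}$, which our bounds absorb.

\subsection{If one-way functions exist}

Use Appendix~\ref{app:mask} with $\Delta=1/8$, $b=\lfloor n/2\rfloor$, and $d$ the largest power of two not exceeding $\log N$. The mask is the function of Fact~\ref{fact:prf}, truncated to $\log(2K)$ bits. Read $s$ and $v$ from disjoint parts of $\theta$, and define the blocks by the leading bits of the action. This is an efficient family, and its candidate circuits depend only on $s$.

Given a logger, consider the following distinguisher for key length $b$. It sets $n=2b$, samples $v$ and $j$, and simulates the run with its oracle as the mask. It then computes $\phi$ and accepts with probability $\phi$. It runs in polynomial time and never simulates the analyst.

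With oracle $h_s$, it accepts with probability $\E_{\rm real}\phi$. With a random function, it simulates the ideal run unless two queries coincide, which has probability at most $T^22^{-b}$. Hence $\E_{\rm real}\phi\le\E_{\rm ideal}\phi+1/2$ for infinitely many $n$. Since $m\le8R$, Lemma~\ref{lem:mask} gives $\Err\ge c\,\cE(R)$ for those $n$. \qed

\subsection{If one-way functions do not exist}

We use inverters to perform regression. An inverter is guaranteed to work only on a fixed samplable distribution, whereas the logger's data depend on its earlier inversions. We avoid this circularity by refitting a constant number of times, with a new inverter each time.

Fix an integer $J\ge1$ with $2^{-J}\le\zeta$. Constants in this subsection may depend on $J$. Set
\[
B=\lceil\tau\ln T\rceil+1,\qquad\rho=2+16\ln(2^nT),\qquad G=32B\rho,\qquad M=\frac{\min\{T,R^2/G\}}{(48(J+1))^2}.
\]
Then $\tau n\le G=O(\tau n\log T)$. If $M<G$, then $R=O(G)$ and so $m^\star(n)=O(R\log T)$. In that case the uniform exploration of Section~\ref{sec:back} suffices. Assume $M\ge G$. Then $R\ge G\ge\tau n$, and so $m^\star(n)=O(M\log T)$.

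\paragraph{Reducing to $B$ arms.}
After obtaining $\pi_0$, attach to each context $B-1$ independent draws from $\mu$ and one draw from $\pi_0$. Call this enlarged context $z$, and treat the draws as $B$ arms. Always choosing the last arm reproduces $\pi_0$.

Any $\tau$-smooth $\pi$ induces a $B$-armed policy $\widetilde\pi$ by rejection sampling, as in the coupling of \citet{block}. It scans the first $B-1$ draws, accepts a draw $a$ with probability $\pi(a\mid x)/\tau$, and plays the first accepted draw. If none is accepted, it plays the last arm. That happens with probability $(1-1/\tau)^{B-1}\le1/T$, so $|L(\widetilde\pi)-L(\pi)|\le1/T$. The probabilities $\widetilde\pi(i\mid z)$ can be computed from the log and the circuit for $\pi$.

\paragraph{The logger.}
Define
\[
\delta_j=(G/M)^{(1-2^{-j})/2},\qquad m_j=\lceil G/\delta_{j+1}^2\rceil .
\]
Then $1=\delta_0\ge\delta_1\ge\cdots$, and direct substitution gives
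\begin{equation}\label{eq:grid}
m_j\le2M,\qquad m_j\delta_j\le2\sqrt{GM},\qquad m_J\ge M\,T^{-2^{-J-1}}.
\end{equation}
Epoch $j=0,\dots,J$ uses a predictor $\wh f_j$, with $\wh f_0=0$. Its policy gives each arm, other than one fixed minimizer of $\wh f_j(z,\cdot)$, probability
\[
p_j(i\mid z)=\frac1{B\big(1+(\wh f_j(z,i)-\min_{i'}\wh f_j(z,i'))/\delta_j\big)}.
\]
The minimizer receives the remaining probability, which is at least $1/B$. The epoch consists of $m_j$ pairs of rounds, the first played by $p_j$ and the second by $\pi_0$. All epochs together use at most $4(J+1)M\le T/2$ rounds. Any remaining rounds follow $\pi_0$.

A monitor keeps the running sum $D$, over all pairs, of the first loss minus the second. If $D$ exceeds $R/4$, the logger follows $\pi_0$ from then on, and the analyst returns $\pi_0$. Whether a pair is played depends only on the past. So the left side of \eqref{eq:safe} equals the expected final value of $D$, which is at most $R/4+1\le R/2$. The logger therefore has budget $R$, whatever the predictors are.

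We next specify the predictors and analyze the run \emph{without} the monitor, for a uniform key $\theta$.

\paragraph{Regression by inversion.}
Let $j<J$, and suppose the procedures producing $\wh f_0,\dots,\wh f_j$ have been fixed and run in polynomial time. Let $\mathcal D_j$ be the $m_j$ triples $(z,i,\ell)$ collected by $p_j$, and put
\[
Q_j(\theta')=\sum_{(z,i,\ell)\in\mathcal D_j}(f_{\theta'}(z,i)-\ell)^2.
\]
Let $g_j$ take $\theta$ and the coins of the environment and logger, simulate the run through epoch $j$, and output $(\mathcal D_j,\lceil Q_j(\theta)\rceil)$. This function is computable in polynomial time. Fact~\ref{fact:invert} supplies an inverter with failure probability at most $1/T$.

The logger runs this inverter on $(\mathcal D_j,y)$ for each $y=0,\dots,m_j$. Among the returned keys it selects $\wh\theta$ minimizing $Q_j$, using a default key if there is none, and sets $\wh f_{j+1}=f_{\wh\theta}$. One of these values of $y$ is the true one. So with probability at least $1-1/T$,
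\[
Q_j(\wh\theta)\le Q_j(\theta)+1.
\]
Since $J$ is constant, the resulting logger runs in polynomial time.

We now apply the usual least-squares argument \citep{agarwal12}. Condition on $\theta$ and on the history before epoch $j$. For a fixed $\theta'$, the variable $X=(f_{\theta'}-\ell)^2-(f_\theta-\ell)^2$ satisfies $|X|\le1$, $\E X=\E(f_{\theta'}-f_\theta)^2$ and $\E X^2\le4\E X$. Hence $\E e^{-X/8}\le e^{-\E X/16}$. By Markov's inequality and a union bound, with probability at least $1-1/T$, every $\theta'$ satisfies
\[
m_j\,\E(f_{\theta'}-f_\theta)^2\le2\big(Q_j(\theta')-Q_j(\theta)\big)+16\ln(2^nT).
\]
Consequently, except with probability $2J/T$,
\begin{equation}\label{eq:fit}
\E_{z,\,i\sim p_j}\big(\wh f_{j+1}(z,i)-f_\theta(z,i)\big)^2\le\frac\rho{m_j}\le\frac{\delta_{j+1}^2}{32B}\qquad\text{for all }j<J.
\end{equation}

\paragraph{Propagating coverage.}
This step follows \citet{simchixu}. Let $L^\star$ be the least loss of any $B$-armed policy, and put $\Gap(\pi)=L(\pi)-L^\star$. Define $\wh L_j$ and $\wh\Gap_j$ in the same way from $\wh f_j$. The definition of $p_j$ gives
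\begin{equation}\label{eq:igw}
\wh\Gap_j(p_j)\le\delta_j,\qquad V(\pi,p_j)\le B\big(1+\wh\Gap_j(\pi)/\delta_j\big).
\end{equation}
We claim that, under \eqref{eq:fit}, every $j\le J$ and every $B$-armed policy $\pi$ satisfy
\begin{equation}\label{eq:ind}
\wh\Gap_j(\pi)\le2\Gap(\pi)+\delta_j,\qquad\Gap(\pi)\le2\wh\Gap_j(\pi)+\delta_j.
\end{equation}
This is trivial for $j=0$. If it holds for $j$, then $V(\pi,p_j)\le2B(1+\Gap(\pi)/\delta_j)$. By Cauchy--Schwarz and \eqref{eq:fit},
\[
|\wh L_{j+1}(\pi)-L(\pi)|\le\frac{\delta_{j+1}}4\sqrt{1+\Gap(\pi)/\delta_j}\le\frac{\delta_{j+1}+\Gap(\pi)}4 .
\]
It follows that $|\min_\pi\wh L_{j+1}(\pi)-L^\star|\le\delta_{j+1}/4$. Hence
\[
\tfrac34\Gap(\pi)-\tfrac12\delta_{j+1}\le\wh\Gap_{j+1}(\pi)\le\tfrac54\Gap(\pi)+\tfrac12\delta_{j+1},
\]
which proves \eqref{eq:ind} for $j+1$.

Together, \eqref{eq:igw} and \eqref{eq:ind} give $\Gap(p_j)\le3\delta_j$. If $L(\pi)<L(p_J)$, then $\Gap(\pi)\le3\delta_J$, so $\wh\Gap_J(\pi)\le7\delta_J$ and $V(\pi,p_J)\le8B$. Thus the rounds played by $p_J$ satisfy \eqref{eq:either} with $V=8B$, for every $B$-armed policy.

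\paragraph{Finishing the proof.}
Under \eqref{eq:fit}, the conditional mean of an increment of $D$ in epoch $j$ is $L(p_j)-L(\pi_0)\le3\delta_j$. By \eqref{eq:grid}, every partial sum of these means is at most $6(J+1)\sqrt{GM}\le R/8$. There are at most $2(J+1)M$ increments, each in $[-1,1]$. By the maximal Azuma--Hoeffding inequality, the martingale part of $D$ ever exceeds $R/8$ with probability at most
\[
\exp\Big(-\frac{R^2}{256(J+1)M}\Big)\le e^{-G}\le\frac1T.
\]
So, except with probability $(2J+1)/T$, the bound \eqref{eq:fit} holds and the monitored and unmonitored runs coincide.

The analyst applies \eqref{eq:wealth} to the policies $\widetilde\pi$, $\pi\in\Pi_\theta$, on the rounds played by $p_J$. It returns the corresponding candidate or $p_J$, in polynomial time. The event \eqref{eq:fit} is determined by $\theta$ and the history before epoch $J$. Conditioning on these and applying Lemma~\ref{lem:analyst} to the unmonitored run yields
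\[
\Err\le2\sqrt{\frac{8B\ln(N+1)}{m_J}}+O\Big(\frac1T\Big)
\le O\big(T^{2^{-J-2}}\log T\big)\sqrt{\frac{\tau\log N}{m^\star(n)}} .
\]
For large $n$ the leading factor is at most $T^\zeta$. Since also $\Err\le1$, part (b) follows. \qed

\end{document}
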